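\documentclass{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=2.9cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\fro}[1]{\lVert #1\rVert_{\mathrm{F}}}
\newcommand{\rms}[1]{\lVert #1\rVert_{\mathrm{rms}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\allowdisplaybreaks

\title{Dimension-free stability for phase retrieval from deterministic\\ discrete Gabor measurements}
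\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
Phase retrieval from the magnitudes of the discrete Gabor transform on $\C^L$ is Lipschitz stable whenever it is unique. For deterministic windows, however, the known stability constants grow with $L$. This remains so for the estimates in \cite{AW}, where the signals are bandlimited and the phase is recovered only semi-globally.

We show that this growth can be avoided. For a fixed integer $K$ and every prime $p>K$, we give a single explicit window in dimension $L=Kp$ for which all signals are determined, up to one global phase, with an absolute stability constant. The estimate survives the corruption of a fixed fraction of the measurements. For $B$-bandlimited signals with $5B\le L$, we obtain an absolute stability constant in every dimension $L$. As $L/B\to\infty$, a second explicit window attains the constant $\sqrt{4/(4-\pi)}$ asymptotically, which no measurement system can improve on.
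\end{abstract}

\textbf{Keywords} Phase retrieval, Gabor frames, Condition number, Difference sets, Derandomisation

\vspace{5pt}
\textbf{Mathematics Subject Classification} 42C15, 94A12, 05B10, 65T50

\section{Introduction}\label{sec:intro}

In Gabor phase retrieval, one seeks a signal $x\in\C^L$ given the magnitudes of its discrete Gabor transform $\V_\phi[x]$. If the window $\phi$ has unit norm, then $\V_\phi$ is an isometry, and the condition number of the problem is the smallest constant $\beta(\phi)$ such that
\begin{equation}\label{eq:stability}
\dist(x,y):=\inf_{\alpha\in\mathbb{R}}\norm{x-\mathrm{e}^{\mathrm{i}\alpha}y}_2
\le\beta(\phi)\,\fro{\abs{\V_\phi[x]}-\abs{\V_\phi[y]}},\qquad x,y\in\C^L.
\end{equation}
No frame of an infinite-dimensional space satisfies such an inequality \cite{CCD}, and for the Gaussian window the constant deteriorates extremely fast on natural finite-dimensional subspaces \cite{AG}. The standard example consists of two bumps which the window never sees at the same time, so that their relative sign is lost.

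Alaifari and Wellershoff \cite{AW} studied how well conditioned the discrete problem can be if one insists on a single deterministic window and adds no further measurements. Following \cite{ADGY}, they allow one phase factor for each \emph{temporal island} on which the signal exceeds a threshold. For bandlimited signals, they then obtain constants which are polynomial in $L$ and in the inverse of the threshold. Here we keep their requirements on the measurements and ask whether the window can be chosen such that $\beta(\phi)$ is bounded independently of $L$.

The earlier work closest to this question is the following:
\begin{enumerate}
\item[i.] Independent Gaussian measurements are stable with a dimension-free constant \cite{CL,EM}. Xia, Xu and Xu \cite{XXX} show that their condition number tends to
\[
\beta_0:=\sqrt{4/(4-\pi)}\approx2.159
\]
as the redundancy grows, and that no complex measurement system has a smaller one.
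\item[ii.] Gabor frames with a random window allow for robust recovery when they are supplemented by polarisation measurements \cite{PS}.
\item[iii.] Dimension-free estimates hold for complex projective $4$-designs \cite{AE,KRT}, which contain at least of the order of $L^4$ vectors. They fail for general $2$-designs \cite{GKK,MWW}. Explicit frames of low redundancy are given in \cite{BH,Kech}, with constants that depend on the dimension.
\item[iv.] Zhu and Wang \cite{ZW} and Li \cite{Li} construct explicit windows whose ambiguity function obeys a lower bound of the optimal order, in prime and certain other dimensions. This gives optimal bounds for the lifted linear problem in the Frobenius norm. It also gives $\beta(\phi)=\mathcal{O}(\sqrt L)$, the best bound for an explicit window that we know of.
\item[v.] In the continuous setting, stability at a fixed signal is governed by the connectivity of its measurements \cite{FG,GR,Rathmair}.
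\end{enumerate}
Our main result, theorem \ref{thm:main}, provides explicit windows with $\beta(\phi)=\mathcal{O}(1)$. It needs no threshold, islands or bandlimit. Such a result cannot be reached by further improving the lower bounds on the ambiguity function which drive \cite{AW} and item iv. Indeed, $\beta(\phi)$ is unbounded along every sequence of windows whose ambiguity functions become flat (example \ref{ex:flat}). We start from a flat window, perturb it by time-frequency shifts of itself, and interleave the perturbed copies along a perfect difference set. The proof depends on the fact that $xx^*-yy^*$ has rank at most two.

The result is asymptotic, and the absolute constants in it are enormous. We make no claim about their practical size or about efficient reconstruction.

\paragraph{Outline} Section \ref{sec:prereq} fixes the notation and recalls the ambiguity function relation. Section \ref{sec:all} contains the construction of the window and the main theorem. In section \ref{sec:band}, we treat bandlimited signals in arbitrary dimensions and obtain the optimal constant. The longer proofs are collected in section \ref{sec:proofs}.

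\section{Prerequisites}\label{sec:prereq}

We index $\C^L$ by $\Z_L$ and write $e(\theta):=\mathrm{e}^{2\pi\mathrm{i}\theta}$. For $\lambda=(m,n)\in\Z_L^2$, let $U_\lambda x(\ell):=e(n\ell/L)x(\ell-m)$. The \emph{discrete Gabor transform} and the associated \emph{measurements} are
\[
\V_\phi[x](\lambda):=L^{-1/2}\ip{x}{U_\lambda\phi},\qquad M_\phi[x]:=\abs{\V_\phi[x]}^2.
\]
We denote the Frobenius norm of a matrix by $\fro{\cdot}$, its nuclear norm by $\norm{\cdot}_*$ and the sum of the moduli of its entries by $\norm{\cdot}_1$. Computing the two eigenvalues of $xx^*-yy^*$ gives
\begin{equation}\label{eq:nuclear}
\norm{xx^*-yy^*}_*^2=(\norm{x}_2^2+\norm{y}_2^2)^2-4\abs{\ip xy}^2\ge\tfrac12\dist(x,y)^2(\norm x_2+\norm y_2)^2.
\end{equation}
For a unit window, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\norm{M_\phi[x]-M_\phi[y]}_1\le(\norm x_2+\norm y_2)\,\fro{\abs{\V_\phi[x]}-\abs{\V_\phi[y]}}.
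\end{equation}

We regard functions on $\Z_L^2$ as random variables with respect to the uniform distribution and set $\rms f:=(\E\abs f^2)^{1/2}$. For vectors $u,g$ and matrices $G,P$, let
\[
Z_gu(\lambda):=\sqrt L\,\ip{u}{U_\lambda g},\qquad [G,P](\lambda):=L\tr(GU_\lambda PU_\lambda^*).
\]
The bracket is complex bilinear, and
\[
[uv^*,gh^*]=Z_hu\,\overline{Z_gv},\qquad \rms{Z_gu}=\norm g_2\norm u_2,\qquad
\norm{M_\phi[x]-M_\phi[y]}_1=\E\abs{[xx^*-yy^*,\phi\phi^*]}.
\]
The identity $U_\lambda^*U_\mu U_\lambda=\chi_\mu(\lambda)U_\mu$ defines an enumeration $(\chi_\mu)_\mu$ of the characters of $\Z_L^2$. The well-known ambiguity function relation \cite{AW,BF} takes the following form.

\begin{lemma}\label{lem:amb}
Let $\widehat G(\mu):=\tr(GU_\mu^*)$ and $\check P(\mu):=\tr(PU_\mu)$. Then,
\[
[G,P]=\sum_{\mu\in\Z_L^2}\widehat G(\mu)\check P(\mu)\chi_\mu\qquad\mbox{and}\qquad\sum_{\mu\in\Z_L^2}\abs{\widehat G(\mu)}^2=L\fro G^2.
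\]
\end{lemma}
\begin{proof}\renewcommand{\qedsymbol}{}
See appendix \ref{app}.
\end{proof}

In view of this lemma, one might expect the best windows to be those for which $\abs{\ip{U_\mu\phi}{\phi}}$ is nearly constant for $\mu\ne0$. The next example, a version of the obstruction for $2$-designs in \cite{GKK,MWW}, shows that this is not so.

\begin{example}\label{ex:flat}
Let $\phi$ be a unit vector such that $\big\lvert\sqrt L\,\abs{\ip{U_\mu\phi}{\phi}}-1\big\rvert\le\tau\le1$ for all $\mu\ne0$. Take $x=\phi$ and $y=U_{(0,1)}\phi$. The magnitudes of their Gabor transforms differ by at most $L^{-1/2}$ at two points and by at most $2\tau/L$ elsewhere. Hence,
\[
\fro{\abs{\V_\phi[x]}-\abs{\V_\phi[y]}}^2\le4\tau^2+2/L,\qquad\mbox{while}\qquad\dist(x,y)^2\ge2-4/\sqrt L.
\]
Thus $\beta(\phi)\to\infty$ whenever $\tau\to0$ and $L\to\infty$. This applies to the asymptotically flat windows of \cite{Li,ZW}.
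\end{example}

Our building block is nevertheless a flat window. For a prime $p\ge5$, the \emph{Alltop window} \cite{Alltop} is $\psi(\ell):=p^{-1/2}e(\ell^3/p)$, $\ell\in\Z_p$. The evaluation of quadratic Gauss sums shows that
\begin{equation}\label{eq:alltop}
\abs{\ip{U_{(m,n)}\psi}{\psi}}=\begin{cases}1&\mbox{if }m=n=0,\\0&\mbox{if }m=0,\ n\ne0,\\p^{-1/2}&\mbox{if }m\ne0.\end{cases}
\end{equation}
Lemma \ref{lem:amb} and Parseval's identity now give, for all $G\in\C^{p\times p}$ and any two time-frequency shifts $\psi',\psi''$ of $\psi$,
\begin{align}
\rms{[G,\psi\psi^*]-\tr G}&\le\fro G,\label{eq:variance}\\
\rms{[G,\psi'(\psi'')^*]}^2&\le\norm G_*^2+\fro G^2.\label{eq:upper}
\end{align}

We use two further facts. The first is the Schwartz--Zippel lemma \cite{Schwartz}: a non-zero polynomial of total degree at most two vanishes on at most a fraction $2/N$ of a grid $\{0,\dots,N-1\}^s$. The second is the reduction to orthogonal pairs from \cite{AAFG,FOPT}.

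\begin{lemma}\label{lem:orth}
Let $A$ be a linear map from $\C^s$ to a space of square-integrable functions. If the inequality $\dist(x,y)\le\beta\norm{\abs{Ax}-\abs{Ay}}_2$ holds for all orthogonal $x,y$, then it holds for all $x,y$.
\end{lemma}
\begin{proof}\renewcommand{\qedsymbol}{}
See appendix \ref{app}.
\end{proof}

\section{Stability estimates for arbitrary signals}\label{sec:all}

\subsection{A family of shifted Alltop windows}

Let $r\ge2$ be an integer, let $k:=r^2$ and let $p\ge7r^3$ be prime. Enumerate the points
\[
(\alpha,\alpha'\lfloor p/r\rfloor)\in\Z_p^2,\qquad\alpha,\alpha'\in\{0,\dots,r-1\},
\]
lexicographically as $\nu_1=0,\nu_2,\dots,\nu_k$ and set
\[
\psi_j:=U_{\nu_j}\psi,\qquad Ju:=k^{-1/2}(Z_{\psi_j}u)_{j=1}^k,\qquad u\in\C^p.
\]
Thus $J=J(\lambda)$ is a linear map from $\C^p$ to $\C^k$ with $\E\norm{Ju}_2^2=\norm u_2^2$. Although $k$ does not depend on $p$, this map nearly preserves any given inner product at most points $\lambda$. The reason is that the shifts $U_{\nu_j}$ are far from commuting with each other, so that no matrix of rank one can nearly commute with all of them.

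\begin{lemma}[Approximate isometry]\label{lem:iso}
For all $u,v\in\C^p$,
\[
\E\abs{\ip{Ju}{Jv}-\ip uv}^2\le\frac2r\norm u_2^2\norm v_2^2.
\]
\end{lemma}
\begin{proof}
Let $u,v$ be unit vectors and $\Phi:=k^{-1}\sum_jU_{\nu_j}^*uv^*U_{\nu_j}$. Then $\ip{Ju}{Jv}=[\Phi,\psi\psi^*]$ and $\tr\Phi=\ip uv$. By \eqref{eq:variance}, it suffices to show that $\fro\Phi^2\le2/r$. Put $s:=\lfloor p/r\rfloor$ and $F(\theta):=\abs{r^{-1}\sum_{\alpha=0}^{r-1}e(\alpha\theta)}^2$. The entries of $\Phi$ satisfy
\begin{align*}
\abs{\Phi(\ell,\ell')}^2&=F\Big(\frac{s(\ell-\ell')}p\Big)\Big\lvert\frac1r\sum_{\alpha=0}^{r-1}u(\ell+\alpha)\overline{v(\ell'+\alpha)}\Big\rvert^2\\
&\le F\Big(\frac{s(\ell-\ell')}p\Big)\frac1{r^2}\sum_{\alpha,\alpha'=0}^{r-1}\abs{u(\ell+\alpha)}^2\abs{v(\ell'+\alpha')}^2.
\end{align*}
Summing over $\ell$ and $\ell'$, we obtain $\fro\Phi^2\le\sup_\theta r^{-1}\sum_{\alpha=0}^{r-1}F(\theta+\alpha s/p)$. Now $F$ is a trigonometric polynomial of degree $r-1$ with mean $1/r$ and maximum $1$. Therefore, $r^{-1}\sum_\alpha F(\theta+\alpha/r)=1/r$ and $\abs{F'}\le2\pi r$. Since $\abs{\alpha s/p-\alpha/r}\le r/p$, it follows that $\fro\Phi^2\le1/r+2\pi r^2/p\le2/r$.
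\end{proof}

\subsection{Stability for a single window}

In this subsection, we fix the absolute constants
\begin{equation}\label{eq:constants}
r:=2^{11},\quad k:=2^{22},\quad N:=2^{60},\quad\eta:=2^{-87},\quad q:=N^{2k},\quad K:=q^2+q+1.
\end{equation}
Since $q$ is a prime power, Singer's construction \cite{Singer} provides a \emph{perfect difference set} $D\subset\Z_K$. This is a set of $q+1$ residues such that every non-zero residue equals $a-b$ for exactly one pair $(a,b)\in D^2$. Concretely, $D$ consists of the exponents $a$ for which $\vartheta^a$ has trace zero over $\mathbb{F}_q$, where $\vartheta$ generates $\mathbb{F}_{q^3}^\times$.

Let $\Omega:=\{0,\dots,N-1\}+\mathrm{i}\{0,\dots,N-1\}$, so that $\abs{\Omega^k}=q$. We represent the elements of $D$ by integers in $\{0,\dots,K-1\}$ and call the largest one $a_*$. Let $a\mapsto c(a)$ be a fixed bijection from $D\setminus\{a_*\}$ to $\Omega^k$, and let $c(a_*):=0$. None of these choices depends on $p$.

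\begin{definition}\label{def:window}
Let $p>K$ be prime and $L:=Kp$. For $a\in D$, set
\[
g_a:=\psi+\eta\sum_{j=1}^kc_j(a)\psi_j\in\C^p,\qquad w_a:=2^{-1000\cdot5^a}.
\]
The \emph{interleaved window} is $\phi:=\phi_0/\norm{\phi_0}_2\in\C^L$, where
\[
\phi_0(\ell):=\begin{cases}w_a\,g_a(\ell\bmod p)&\mbox{if }a=(\ell\bmod K)\in D,\\0&\mbox{else.}\end{cases}
\]
\end{definition}

The $g_a$ are small perturbations of $\psi$, since
\begin{equation}\label{eq:small}
\eta\sum_{j=1}^k\abs{c_j}\le\sqrt2\,\eta kN<\frac1{16},\qquad c\in\Omega^k.
\end{equation}

\begin{theorem}[Main theorem]\label{thm:main}
There is an absolute constant $C$ such that, for every prime $p>K$, the interleaved window $\phi\in\C^{Kp}$ satisfies
\begin{equation}\label{eq:main}
\norm{xx^*-yy^*}_*\le C\,\norm{M_\phi[x]-M_\phi[y]}_1
\end{equation}
and
\begin{equation}\label{eq:main2}
\inf_{\alpha\in\mathbb{R}}\norm{x-\mathrm{e}^{\mathrm{i}\alpha}y}_2\le\sqrt2\,C\,\fro{\abs{\V_\phi[x]}-\abs{\V_\phi[y]}}
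\end{equation}
for all $x,y\in\C^{Kp}$.
\end{theorem}
\begin{proof}\renewcommand{\qedsymbol}{}
See section \ref{sec:proofs}.
\end{proof}

\begin{remark}
Both inequalities can be reversed with constant one, so they are optimal up to the value of $C$. As $\norm\cdot_1\le L\fro\cdot$ on $L\times L$ matrices, \eqref{eq:main} also implies a Frobenius norm estimate of the same order as those in \cite{Li,ZW}. Example \ref{ex:flat} shows that the converse implication fails. By the prime number theorem, signals of any length $L_0$ can be padded with $o(L_0)$ zeroes to a length of the form $Kp$.
\end{remark}

\begin{remark}[On the construction]
Each ingredient of definition \ref{def:window} has one task. The difference set separates the cross terms between the $g_a$, and the rank constraint then leaves at most two non-zero diagonal terms at each point. The perturbations make sure that most diagonal terms do not vanish. The weights force any cancellation between the diagonal terms to follow one antisymmetric pattern. Finally, lemma \ref{lem:iso} allows us to rule out this pattern by means of the ambiguity function relation.
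\end{remark}

For an exactly flat window, the two signals of example \ref{ex:flat} become indistinguishable once two measurements are lost. The interleaved window tolerates arbitrary errors in a fixed fraction of the measurements.

\begin{corollary}[Stability under gross errors]\label{cor:outliers}
There is an absolute constant $\kappa>0$ with the following property. Let $\phi\in\C^L$ be the interleaved window, let $x\in\C^L$ and $Y\in\mathbb{R}^{L\times L}$, and let $y$ minimise $\norm{M_\phi[y]-Y}_1$. Then, for every $S\subset\Z_L^2$ with $\abs S\le\kappa L^2$,
\[
\norm{xx^*-yy^*}_*\le4C\,\norm{M_\phi[x]-Y}_{\ell^1(S^c)}.
\]
\end{corollary}
\begin{proof}\renewcommand{\qedsymbol}{}
See section \ref{sec:proofs}.
\end{proof}

\section{Stability estimates for bandlimited signals}\label{sec:band}

As in \cite{AW}, a signal is called \emph{$B$-bandlimited} if its discrete Fourier transform is supported in $\{-B,\dots,B\}$ modulo $L$. For such signals, no condition on the arithmetic of $L$ is needed.

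\begin{theorem}[Stability in every dimension]\label{thm:band}
There is an absolute constant $C'$ with the following property. For every $L\ge2$, there is an explicit unit window $\phi\in\C^L$ such that \eqref{eq:main} and \eqref{eq:main2} hold, with $C'$ in place of $C$, for all $B$-bandlimited $x,y\in\C^L$ with $5B\le L$.
\end{theorem}
\begin{proof}\renewcommand{\qedsymbol}{}
See section \ref{sec:proofs}.
\end{proof}

\begin{remark}
For the rectangular window of length two and $6B\le L$, the estimates of \cite{AW} bound the error on one temporal island by $\fro{M_\phi[x]-M_\phi[y]}$ times a constant which is linear in $L$ and quadratic in the inverse threshold. Theorem \ref{thm:band} implies a bound with the same power of $L$ that has one global phase and no threshold. The price is that our window is long.
\end{remark}

With more oversampling, we can identify the best constant.

\begin{theorem}[The optimal constant]\label{thm:optimal}
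For every $\varepsilon>0$, there is an $R>0$ with the following property. Whenever $L\ge R(2B+1)$, there is an explicit unit window $\phi\in\C^L$ such that
\[
\inf_{\alpha\in\mathbb{R}}\norm{x-\mathrm{e}^{\mathrm{i}\alpha}y}_2\le(\beta_0+\varepsilon)\,\fro{\abs{\V_\phi[x]}-\abs{\V_\phi[y]}}
\]
for all $B$-bandlimited $x,y\in\C^L$.
\end{theorem}
\begin{proof}\renewcommand{\qedsymbol}{}
See section \ref{sec:proofs}.
\end{proof}

\begin{remark}
By theorem 2.2 in \cite{XXX}, the ratio of the optimal upper and lower Lipschitz constants of $x\mapsto\abs{Ax}$ is at least $\beta_0$ for every complex matrix $A$ with two or more columns. For $B\ge1$, the constant $\beta_0$ can therefore not be lowered by any window, nor by any other isometric measurement system.
\end{remark}

\begin{remark}
We do not know an explicit window with bounded $\beta(\phi)$ for unrestricted signals when $L$ is prime, since our construction uses a subgroup of $\Z_L$. Moreover, $\log_2K$ is about $10^9$, and $C$ comes from a compactness argument. It would be interesting to find a construction with moderate constants.
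\end{remark}

\section{Proofs of the main results}\label{sec:proofs}

The constants \eqref{eq:constants} are in force everywhere except in the proof of theorem \ref{thm:optimal}. The difficulty with mean square estimates, visible in example \ref{ex:flat}, is that they may be carried by a tiny part of the time-frequency plane. Our first lemma shows that this does not happen on average over the matrices
\[
Q_j:=\psi_j\psi^*,\qquad j=1,\dots,k.
\]

\begin{lemma}\label{lem:bulk}
Let $p\ge7r^3$ be prime and let $E\subset\Z_p^2$ satisfy $\Prob(E)\le2^{-20}$.
\begin{enumerate}
\item[i.] If $G$ has rank at most two, then $\sum_j\rms{\one_{E^c}[G,Q_j]}^2\ge0.81\,k\fro G^2$.
\item[ii.] If $G_1,\dots,G_k$ have rank at most eight, then
\[
\sum_{i\ne j}\rms{\one_{E^c}([G_i,Q_j]+[G_j,Q_i])}^2\ge\frac k3\sum_j\fro{G_j}^2.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $G=\sum_ls_lu_lv_l^*$ be a singular value decomposition of an arbitrary matrix. Then $[G,Q_j]=\sum_ls_lZ_\psi u_l\,\overline{Z_{\psi_j}v_l}$. By the Cauchy--Schwarz inequality,
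\[
\frac1k\sum_j\abs{[G,Q_j]}^2\le f_1f_2,\qquad f_1:=\sum_ls_l\abs{Z_\psi u_l}^2,\qquad f_2:=\sum_ls_l\norm{Jv_l}_2^2.
\]
We have $\rms{f_1}\le\sqrt2\norm G_*$ by \eqref{eq:upper}, and $\rms{f_2-\norm G_*}\le2^{-5}\norm G_*$ by lemma \ref{lem:iso}. Thus,
\begin{equation}\label{eq:spike}
\sum_j\rms{\one_E[G,Q_j]}^2\le k\rms{f_1}\rms{\one_Ef_2}\le\sqrt2\,(2^{-10}+2^{-5})\,k\norm G_*^2\le\frac k{20}\norm G_*^2.
\end{equation}
By \eqref{eq:alltop}, we have $\abs{\check Q_j(\mu)}^2=1/p$ unless the first coordinate of $\mu+\nu_j$ vanishes. For given $\mu$, this happens for at most $r$ indices $j$. Hence,
\begin{equation}\label{eq:floor}
\sum_j\abs{\check Q_j(\mu)}^2\ge\frac{k-r}p,\qquad\mu\in\Z_p^2.
\end{equation}
Lemma \ref{lem:amb} now gives $\sum_j\rms{[G,Q_j]}^2\ge(k-r)\fro G^2$. Subtracting \eqref{eq:spike} and using $\norm G_*^2\le2\fro G^2$ proves item i.

For item ii., let $\Sigma:=\sum_j\fro{G_j}^2$ and $R_{ij}:=[G_i,Q_j]+[G_j,Q_i]$. Any $u,v\in\C^k$ satisfy
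\[
\sum_{i,j}\abs{u_iv_j+u_jv_i}^2=2\norm u_2^2\norm v_2^2+2\abs{\ip uv}^2.
\]
We apply this with $u_i=\widehat G_i(\mu)$ and $v_j=\check Q_j(\mu)$ and sum over $\mu$. By lemma \ref{lem:amb} and \eqref{eq:floor}, we obtain $\sum_{i,j}\rms{R_{ij}}^2\ge2(k-r)\Sigma$. As $\norm{G_i}_*^2\le8\fro{G_i}^2$, inequality \eqref{eq:upper} gives $\sum_i\rms{R_{ii}}^2\le36\Sigma$, and \eqref{eq:spike} gives
\[
\sum_{i,j}\rms{\one_ER_{ij}}^2\le4\sum_{i,j}\rms{\one_E[G_i,Q_j]}^2\le1.6\,k\Sigma.
\]
It remains to note that $2(k-r)-36-1.6k\ge k/3$.
\end{proof}

The second lemma is a polarisation identity. We call $\omega_1,\dots,\omega_4\in\Omega$ \emph{admissible} if the vectors $\mathbf v(\omega_l)$ are linearly independent, where $\mathbf v(\omega):=(1,\omega,\overline\omega,\abs\omega^2)\in\C^4$.

\begin{lemma}\label{lem:polar}
A proper subspace of $\C^4$ contains $\mathbf v(\omega)$ for at most $2N$ elements $\omega\in\Omega$. For every admissible quadruple, there are $\gamma_1,\dots,\gamma_4\in\C$ with $\abs{\gamma_l}\le17N^3/\eta$ such that, for all vectors $f$ and $g$,
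\[
fg^*=\sum_{l=1}^4\gamma_l\,(g+\eta\omega_lf)(g+\eta\omega_lf)^*.
\]
\end{lemma}
\begin{proof}
A non-trivial linear combination of $1,\omega,\overline\omega,\abs\omega^2$ is a non-zero polynomial of degree at most two in $\operatorname{Re}\omega$ and $\operatorname{Im}\omega$. The first claim thus follows from the Schwartz--Zippel lemma. For the second, solve $\sum_l\gamma_l\mathbf v(\omega_l)=(0,1/\eta,0,0)$ by Cramer's rule. The determinant is a non-zero Gaussian integer, and the relevant minors have modulus at most $6\cdot\sqrt2N\cdot2N^2\le17N^3$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:main}]
Inequality \eqref{eq:main2} follows from \eqref{eq:main}, \eqref{eq:nuclear} and \eqref{eq:cs}. By \eqref{eq:small}, the norm of $\phi_0$ lies between two positive absolute constants, so it suffices to prove \eqref{eq:main} for $\phi_0$.

Suppose that no constant $C$ works. Then there is a sequence of primes $p>K$, not necessarily distinct, and of matrices $H=xx^*-yy^*$ such that
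\begin{equation}\label{eq:contra}
\norm H_*=1\qquad\mbox{and}\qquad\E\abs{[H,\phi_0\phi_0^*]}\to0.
\end{equation}
We suppress the index of the sequence, and all limits are taken along it. By the spectral theorem, we may choose $x\perp y$, so that $\norm x_2^2+\norm y_2^2=1$.

Identify $\Z_L$ with $\Z_K\times\Z_p$ by the Chinese remainder theorem. For $t,t'\in\Z_K$ and $a\in D$, write
\[
x_t:=x(t,\cdot),\quad y_t:=y(t,\cdot),\quad H_{t,t'}:=x_tx_{t'}^*-y_ty_{t'}^*,\quad H_t:=H_{t,t},\quad P_a:=g_ag_a^*.
\]
We will show that all $K^2$ blocks $H_{t,t'}$ tend to zero along a subsequence, which contradicts $\norm H_*=1$. The blocks have rank at most two, so \eqref{eq:upper} and \eqref{eq:small} yield
\begin{equation}\label{eq:blockupper}
\rms{[H_{t,t'},g_bg_a^*]}\le\sqrt3\,(17/16)^2\fro{H_{t,t'}}\le2\fro{H_{t,t'}}.
\end{equation}

\medskip\noindent\emph{Step 1: Separating the cross terms.}
For $m\in\Z_K$, define a random matrix $\Delta_m$ on $\Z_p^2$, indexed by $D\times D$, by
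\[
\Delta_m(a,b):=w_aw_b[H_{m+a,m+b},g_bg_a^*].
\]
Equivalently, $\Delta_m=\xi\xi^*-\zeta\zeta^*$ with $\xi_a:=w_aZ_{g_a}x_{m+a}$ and $\zeta_a:=w_aZ_{g_a}y_{m+a}$. The time-frequency shifts of $\Z_L$ are the tensor products of those of $\Z_K$ and $\Z_p$. For $(m,n)\in\Z_K^2$ and $\lambda\in\Z_p^2$, we therefore have $Z_{\phi_0}x(m,n,\lambda)=\sqrt K\sum_ae(-n(m+a)/K)\xi_a(\lambda)$, and hence
\begin{equation}\label{eq:decouple}
[H,\phi_0\phi_0^*](m,n,\lambda)=K\sum_{a,b\in D}e\big(-n(a-b)/K\big)\,\Delta_m(a,b)(\lambda).
\end{equation}
We take Fourier coefficients in $n$. Since $D$ is a perfect difference set and $K$ is fixed, \eqref{eq:contra} implies
\begin{equation}\label{eq:offdiag}
\E\abs{\tr\Delta_m}\to0\qquad\mbox{and}\qquad\E\abs{\Delta_m(a,b)}\to0,\qquad m\in\Z_K,\ a\ne b.
\end{equation}

\medskip\noindent\emph{Step 2: Passing to a limit.}
We use a subsequence splitting in the spirit of Kadec and Pe{\l}czy\'nski \cite{KP}; limit laws are used for a different stability problem in \cite{ADRT}. The random vector
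\[
X:=(Z_{\psi_j}x_t,Z_{\psi_j}y_t)_{j,t}
\]
takes values in the fixed space $\C^{2kK}$ and has bounded fourth moments by \eqref{eq:upper}. After passing to a subsequence, it converges in distribution to a random vector $X^\infty$ with finite fourth moments, and the limits $h_t:=\lim\fro{H_t}$ exist.

By a \emph{form}, we mean a linear combination of the brackets $[H_{t,t'},\psi_i\psi_j^*]$ whose coefficients are constant along the sequence. A form $f$ is a fixed quadratic polynomial in $X$ and $\overline X$. We write $f^\infty$ for the same polynomial evaluated at $X^\infty$.

If $\Prob(\norm{X^\infty}_2=\varrho)=0$, then the fourth moments of $X$ truncated to $\norm X_2\le\varrho$ converge to the corresponding truncated moments of $X^\infty$. Letting $\varrho$ tend to infinity sufficiently slowly along the sequence, we obtain events $E=\{\norm X_2>\varrho\}$ such that
\begin{equation}\label{eq:limit}
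\Prob(E)\to0\qquad\mbox{and}\qquad\rms{\one_{E^c}f}\to\rms{f^\infty}\quad\mbox{for every form }f.
\end{equation}

Set $d_{t,a}:=[H_t,P_a]^\infty$. By \eqref{eq:blockupper}, we have $\rms{d_{t,a}}\le2h_t$. The matrix $\Delta_m^\infty$ has rank at most two. By \eqref{eq:offdiag}, it is almost surely diagonal and traceless. So for every $m\in\Z_K$, almost surely,
\begin{equation}\label{eq:line}
\sum_{a\in D}w_a^2\,d_{m+a,a}=0,\qquad\mbox{and at most two terms of this sum are non-zero.}
\end{equation}
Let $T:=\{t\in\Z_K\mid h_t>0\}$. In steps 3 to 5, we assume that $T$ is non-empty and derive a contradiction.

\medskip\noindent\emph{Step 3: Most diagonal terms are large.}
Let $\delta:=2^{-275}$. We call a pair $(t,a)\in T\times D$ \emph{strong} if
\[
\Prob(d_{t,a}\ne0)>2/3\qquad\mbox{and}\qquad\rms{d_{t,a}}\ge\delta h_t,
\]
and \emph{weak} otherwise. We claim that each $t\in T$ belongs to at most $\theta q$ weak pairs, where $\theta:=10/N$.

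We begin with the first condition. Write $H_t=\sigma_1uu^*+\sigma_2vv^*$ with orthonormal $u,v$ and $\abs{\sigma_1}\ge\abs{\sigma_2}$. By lemma \ref{lem:iso} and Chebyshev's inequality, we have $\norm{Ju}_2^2\ge3/4$ and $\abs{\ip{Ju}{Jv}}\le1/4$ with probability at least $31/32$. In that case, testing $JH_tJ^*$ against $Ju$ shows that
\[
\fro{JH_tJ^*}\ge\big(\tfrac34-\tfrac1{12}\big)\abs{\sigma_1}\ge0.47\fro{H_t}.
\]
The entries of $JH_tJ^*$ are the forms $k^{-1}[H_t,\psi_i\psi_j^*]$. By the portmanteau theorem, applied to the closed set on which this matrix has norm at least $h_t/3$, the Hermitian matrix $([H_t,\psi_i\psi_j^*]^\infty)_{i,j}$ is non-zero with probability at least $31/32$.

Whenever it is non-zero, $d_{t,a}$ is the value at $c=c(a)$ of a polynomial in the $2k$ real coordinates of $c$ whose leading part $\eta^2\sum_{i,j}c_i\overline{c_j}[H_t,\psi_i\psi_j^*]^\infty$ is not identically zero. By the Schwartz--Zippel lemma, $d_{t,a}$ then vanishes for at most $2q/N$ elements $a\ne a_*$. Taking expectations, we find that the number of $a\ne a_*$ with $\Prob(d_{t,a}=0)\ge1/3$ is at most
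\[
\frac{2q/N}{1/3-1/32}\le\frac{7q}N.
\]

We turn to the second condition. A \emph{$j$-fibre} is a set of $N^2$ elements of $D\setminus\{a_*\}$ on which all coordinates $c_l(a)$ with $l\ne j$ are constant. On a $j$-fibre, we have $g_a=g+\eta c_j(a)\psi_j$, where $g:=\psi+\eta\sum_{l\ne j}c_l\psi_l$ will be called the \emph{base window} of the fibre. By lemma \ref{lem:bulk}.i and \eqref{eq:limit}, there is an index $j=j(t)$ with $\rms{[H_t,Q_j]^\infty}\ge0.9h_t$. By \eqref{eq:upper} and \eqref{eq:small}, the base window $g$ of every $j(t)$-fibre satisfies
\begin{equation}\label{eq:cross}
\rms{[H_t,\psi_{j(t)}g^*]^\infty}\ge\big(0.9-\sqrt3/16\big)h_t\ge h_t/2.
\end{equation}
Suppose that such a fibre contained more than $2N$ elements with $\rms{d_{t,a}}<\delta h_t$. By lemma \ref{lem:polar}, four of them would have admissible $j$-th coordinates, and the left-hand side of \eqref{eq:cross} would be at most $68N^3\delta h_t/\eta=\frac{68}{256}h_t$. This is impossible. There are $q/N^2$ fibres, so the second condition fails for at most $2q/N$ elements $a\ne a_*$. As $9q/N+1\le\theta q$, the claim follows.

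\medskip\noindent\emph{Step 4: The set $T$ contains a large part of a reflected copy of $D$.}
We call the $K$ sets $m+D$ \emph{lines}. Two distinct points of $\Z_K$ lie on exactly one line. A pair $(t,a)\in T\times D$ is said to \emph{belong to} the line $(t-a)+D$, which passes through $t$. A line is \emph{clean} if no weak pair belongs to it.

By \eqref{eq:line}, we have $\sum_a\Prob(d_{m+a,a}\ne0)\le2$. Hence, at most two strong pairs belong to any line. Counting strong pairs gives $\abs T(q+1-\theta q)\le2K$, so that
\begin{equation}\label{eq:count}
\abs T\le3q,\qquad\mbox{and at most }\theta q\abs T\le3\theta q^2\mbox{ lines are not clean.}
\end{equation}
Since $d_{t,a}=0$ for $t\notin T$, it also follows from \eqref{eq:line} that a clean line $m+D$ contains either no point of $T$ or exactly two. If these are $t=m+a$ and $t'=m+b$, then
\begin{equation}\label{eq:edge}
w_a^2\,d_{t,a}+w_b^2\,d_{t',b}=0.
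\end{equation}
We take norms and use that $\delta h_t\le\rms{d_{t,a}}\le2h_t$ for strong pairs. This gives
\begin{equation}\label{eq:logs}
\big\lvert\log_2h_t-\log_2h_{t'}+2000\,(5^b-5^a)\big\rvert\le\log_2(2/\delta)=276.
\end{equation}

Consider the graph on $T$ in which two points are adjacent if the line through them is clean. At most $\theta q\abs T$ weak pairs and $2\theta q\abs T$ strong pairs belong to lines that are not clean. The average degree is therefore at least $q+1-3\theta q\ge0.99q+1$. By convexity, there are at least $\abs T(0.99q)^2$ ordered paths of length two. As $\abs T\le3q$, some points $t_1\ne t_2$ have at least $0.3q$ common neighbours.

For a common neighbour $t$, write $t_1-a_1=t-b_1$ and $t_2-a_2=t-b_2$ with $a_1,b_1,a_2,b_2\in D$, and let
\[
z:=\one_{\{b_1\}}-\one_{\{a_1\}}-\one_{\{b_2\}}+\one_{\{a_2\}}\in\Z^D.
\]
Two applications of \eqref{eq:logs} give $\abs{\log_2h_{t_1}-\log_2h_{t_2}+2000\sum_az_a5^a}\le552$. If $z'$ comes from another common neighbour, then the integer $\sum_a(z_a-z_a')5^a$ has modulus at most $1104/2000$ and thus vanishes. Since $\abs{z_a-z_a'}\le4$, this forces $z=z'$. So $z$ does not depend on $t$.

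We have $b_1\ne a_1$ because $t\ne t_1$. We also have $b_1\ne b_2$, because $t,t_1,t_2$ cannot lie on one clean line. Hence, $b_1$ is one of the at most two positions at which $z$ is positive. At least $0.15q$ common neighbours therefore share the same $b_1$. They are of the form $t_0-a_1$, where $t_0:=t_1+b_1$. We have found a set
\[
D'\subset D\setminus\{a_*\}\qquad\mbox{with}\qquad\abs{D'}\ge q/8\qquad\mbox{and}\qquad t_0-D'\subset T.
\]

\medskip\noindent\emph{Step 5: The set $T$ is empty.}
For $a\in D'$, put $F_a:=w_a^{-2}H_{t_0-a}$. We call $a,b\in D'$ \emph{compatible} if $a\ne b$ and the line $(t_0-a-b)+D$ is clean. This line contains the points $t_0-b$ and $t_0-a$ of $T$. Dividing \eqref{eq:edge} by $w_a^2w_b^2$, we obtain
\begin{equation}\label{eq:anti}
[F_b,P_a]^\infty+[F_a,P_b]^\infty=0\qquad\mbox{for compatible }a,b.
\end{equation}
In a perfect difference set, the sum $a+b$ determines $\{a,b\}$. By \eqref{eq:count}, two independent uniform elements of $D'$ thus fail to be compatible with probability at most $6\theta q^2/(q/8)^2+8/q\le4000/N$.

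We now make the following independent random choices. First, draw $a_0\in D'$ uniformly. Then, for each $j\in\{1,\dots,k\}$, draw a $j$-fibre with probability proportional to the size of its intersection with $D'$, and draw $a_{j1},\dots,a_{j4}$ independently and uniformly from this intersection. Every $a_{jl}$ is uniformly distributed on $D'$.

If the intersection has $s$ elements, lemma \ref{lem:polar} shows that the $j$-th coordinates of the four points fail to be admissible with probability at most $6N/s$. The expectation of $1/s$ is at most $(q/N^2)/\abs{D'}\le8/N^2$. There are at most $9k^2$ pairs among the $4k+1$ points, and
\[
k\cdot\frac{48}N+9k^2\cdot\frac{4000}N<1.
\]
We may therefore fix a choice in which all quadruples are admissible, $a_{il}$ and $a_{jl'}$ are compatible whenever $i\ne j$, and $a_0$ is compatible with every $a_{jl}$.

Let $g^{(j)}$ be the base window of the chosen $j$-fibre. With the coefficients $\gamma_{jl}$ from lemma \ref{lem:polar}, which are constant along the sequence, set
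\[
\widetilde Q_j:=\psi_j(g^{(j)})^*=\sum_{l=1}^4\gamma_{jl}P_{a_{jl}},\qquad G_j:=\sum_{l=1}^4\gamma_{jl}F_{a_{jl}}.
\]
The matrices $G_j$ are bounded and have rank at most eight. By \eqref{eq:anti} and bilinearity,
\begin{equation}\label{eq:anti2}
[G_i,\widetilde Q_j]^\infty+[G_j,\widetilde Q_i]^\infty=0\quad(i\ne j),\qquad
[F_{a_0},\widetilde Q_j]^\infty+[G_j,P_{a_0}]^\infty=0.
\end{equation}
Inequalities \eqref{eq:upper} and \eqref{eq:small} give $\rms{[G_i,\widetilde Q_j-Q_j]}\le\frac3{16}\fro{G_i}$. Together with \eqref{eq:limit}, the first identity in \eqref{eq:anti2} thus yields
\[
\rms{\one_{E^c}([G_i,Q_j]+[G_j,Q_i])}\le\tfrac3{16}\big(\fro{G_i}+\fro{G_j}\big)+o(1),\qquad i\ne j.
\]
We square, sum over $i\ne j$ and compare with lemma \ref{lem:bulk}.ii:
\[
\frac k3\sum_j\fro{G_j}^2\le\frac{9k}{64}\sum_j\fro{G_j}^2+o(1).
\]
Hence, $\fro{G_j}\to0$ for every $j$, and so $[G_j,P_{a_0}]^\infty=0$. The second identity in \eqref{eq:anti2} now shows that $[H_{t_0-a_0},\psi_j(g^{(j)})^*]^\infty=0$ for every $j$. This contradicts \eqref{eq:cross} for the point $t_0-a_0\in T$. We conclude that $T$ is empty.

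\medskip\noindent\emph{Step 6: Propagating the phase between residue classes.}
We first show that any two transforms overlap. For unit vectors $u,v\in\C^p$, inequality \eqref{eq:variance} gives
\[
2-2\,\E\abs{Z_\psi u}\abs{Z_\psi v}=\E\big(\abs{Z_\psi u}-\abs{Z_\psi v}\big)^2\le\E\abs{[uu^*-vv^*,\psi\psi^*]}\le\sqrt2.
\]
Since $\rms{Z_{g_a}u-Z_\psi u}=\norm{g_a-\psi}_2\le1/16$, it follows that
\begin{equation}\label{eq:overlap}
\E\abs{Z_{g_a}u}\abs{Z_{g_b}v}\ge1-\frac1{\sqrt2}-\frac2{16}-\frac1{256}\ge\frac17,\qquad a,b\in D.
\end{equation}

By step 5, every $H_t$ tends to zero. By \eqref{eq:nuclear}, there are unimodular numbers $\omega_t$ such that $\norm{y_t-\omega_tx_t}_2\to0$. Therefore,
\[
\norm{H_{t,t'}-(1-\omega_t\overline{\omega_{t'}})x_tx_{t'}^*}_*\to0.
\]
Given $t\ne t'$, write $t=m+a$ and $t'=m+b$ with distinct $a,b\in D$. By \eqref{eq:overlap}, \eqref{eq:upper} and \eqref{eq:offdiag},
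\[
\tfrac17\abs{1-\omega_t\overline{\omega_{t'}}}\,\norm{x_t}_2\norm{x_{t'}}_2\le\E\abs{[H_{t,t'},g_bg_a^*]}+o(1)\to0.
\]
So all blocks $H_{t,t'}$ tend to zero, which contradicts \eqref{eq:contra}.
\end{proof}

\begin{proof}[Proof of corollary \ref{cor:outliers}]
Let $H:=yy^*-xx^*$ and $A:=M_\phi[y]-M_\phi[x]$. By \eqref{eq:decouple} and \eqref{eq:blockupper}, there is an absolute constant $C_1$ with $\rms{[H,\phi\phi^*]}\le C_1\norm H_*$. Let $\kappa:=(4CC_1)^{-2}$. The Cauchy--Schwarz inequality and \eqref{eq:main} give
\[
\norm A_{\ell^1(S)}\le\sqrt\kappa\,C_1\norm H_*\le\tfrac14\norm A_1.
\]
With $Y':=Y-M_\phi[x]$, minimality means that $\norm{A-Y'}_1\le\norm{Y'}_1$. Applying the triangle inequality on $S$ and on $S^c$, we obtain
\[
\tfrac12\norm A_1\le\norm A_{\ell^1(S^c)}-\norm A_{\ell^1(S)}\le2\norm{Y'}_{\ell^1(S^c)}.
\]
The claim follows from \eqref{eq:main}.
\end{proof}

Applying the unitary discrete Fourier transform to both signal and window only permutes the magnitudes of the Gabor transform, and so does translating the signal. In the remaining two proofs, we may therefore consider signals supported in $\{0,\dots,W-1\}$, where $W:=2B+1$. The windows in the statements are the inverse Fourier transforms of those constructed below.

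\begin{proof}[Proof of theorem \ref{thm:band}]
For the finitely many $L<3K^2$, take a unit window whose ambiguity function has no zeroes, such as the explicit one in theorem 3.1 of \cite{Li}. The map $G\mapsto[G,\phi\phi^*]$ is then injective by lemma \ref{lem:amb}, so \eqref{eq:main} holds with some constant.

Now let $L\ge3K^2$ and $B=\lfloor L/5\rfloor$. For every integer $s\ge25$, there is a prime in $(s,6s/5)$ \cite{Nagura}. Hence, the least prime $p>\lfloor L/(2K)\rfloor$ exceeds $K$, and $L':=Kp$ satisfies $W\le L/2<L'\le3L/5$. Let $\phi'\in\C^{L'}$ be the interleaved window. As $L'+W-1\le L$, we may define $\phi\in\C^L$ by $\phi(\ell):=\phi'(\ell\bmod L')$ for the integers $-L'<\ell<W$, and by zero at all other residues. Then $1\le\norm\phi_2^2\le2$.

For $x,y$ supported in $\{0,\dots,W-1\}$ and $0\le m<L'$, consider
\[
f_m(\theta):=\Big\lvert\sum_{\ell=0}^{W-1}x(\ell)\overline{\phi'(\ell-m)}e(-\ell\theta)\Big\rvert^2-\Big\lvert\sum_{\ell=0}^{W-1}y(\ell)\overline{\phi'(\ell-m)}e(-\ell\theta)\Big\rvert^2.
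\]
This is a trigonometric polynomial of degree at most $2L/5$. Theorem \ref{thm:main} in dimension $L'$ and the definition of $\phi$ give
\[
\norm{xx^*-yy^*}_*\le C\sum_m\frac1{L'}\sum_{n=0}^{L'-1}\abs{f_m(n/L')},\qquad
\sum_m\frac1L\sum_{n=0}^{L-1}\abs{f_m(n/L)}\le\norm{M_\phi[x]-M_\phi[y]}_1.
\]
We compare the two inner sums by the usual Marcinkiewicz--Zygmund argument. Fix a smooth function $\sigma$ which equals one on $[-2/5,2/5]$ and is supported in $(-1/2,1/2)$. Let $\Psi(\theta):=\sum_{j\in\Z}\sigma(j/L)e(j\theta)$. Then,
\[
f_m(\theta)=\frac1L\sum_{n=0}^{L-1}f_m(n/L)\,\Psi(\theta-n/L).
\]
By Poisson summation, $\abs{\Psi(\theta)}\lesssim L(1+L\abs\theta)^{-2}$ for $\abs\theta\le1/2$. Since $L/2<L'\le L$, the averages $\frac1{L'}\sum_{n=0}^{L'-1}\abs{\Psi(n/L'-\theta)}$ are bounded by an absolute constant $C_2$. After normalising $\phi$, we obtain \eqref{eq:main} with the constant $2CC_2$. Inequality \eqref{eq:main2} follows as before.
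\end{proof}

\begin{proof}[Proof of theorem \ref{thm:optimal}]
Let $0<\tau\le1/10$, $r:=\lceil2/\tau^2\rceil$ and $k:=r^2$. Let $p$ be the least prime with $p\ge7r^3W$, so that $p\le14r^3W$.

Divide the real line into $s$ intervals of equal mass under the normal law $\mathcal N(0,1/2)$. Let $\Gamma\subset\C$ consist of the $s^2$ numbers whose real and imaginary parts are conditional means of these intervals. Rounding a standard complex Gaussian vector $\gamma\in\C^k$ accordingly gives a vector $c$ which is uniformly distributed on $\Gamma^k$. The pairs $(c_j,\gamma_j)$ are independent and centred, and $\E\abs{c_j}^2\le1$. We choose $s=s(\tau)$ so large that $\E\abs{\gamma_j-c_j}^2\le\tau^2$.

For $c\in\Gamma^k$, let $f_c:=k^{-1/2}\sum_jc_j\psi_j\in\C^p$. Put $S:=s^{2k}$ and $R:=14r^3S\lceil1/\tau\rceil$. If $L\ge RW$, then $\Lambda:=\lfloor L/(Sp)\rfloor\ge1/\tau$. We build $\phi\in\C^L$ by writing down $\Lambda$ consecutive periods of each $f_c$, multiplying by $(S\Lambda)^{-1/2}$ and padding with zeroes. Then $\norm\phi_2^2=\E\norm{f_c}_2^2\le1$, so that normalising $\phi$ can only improve the lower bound below.

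By lemma \ref{lem:orth}, it suffices to consider orthogonal $x,y$ supported in $\{0,\dots,W-1\}$. We view them as elements of $\C^p$ and extend $J$ to all frequencies by
\[
Jx(m,\theta):=\sqrt{p/k}\,\Big(\sum_{\ell=0}^{p-1}x(\ell)\overline{\psi_j(\ell-m)}e(-\ell\theta)\Big)_{j=1}^k.
\]
From now on, let $m\in\Z_p$ and $\theta\in\{0,1/L,\dots,(L-1)/L\}$ be uniformly distributed, independent of each other and of $\gamma$. The functions $\norm{Jx}_2^2$, $\norm{Jy}_2^2$ and $\abs{\ip{Jx}{Jy}}^2$ are trigonometric polynomials in $\theta$ of degree less than $2p\le L$. Their averages over $\theta$ thus equal their integrals over $[0,1]$. These integrals are in turn averages over the cosets $\theta_0+p^{-1}\Z$. On each coset, lemma \ref{lem:iso} applies to the orthogonal vectors obtained by multiplying $x$ and $y$ by $e(-\ell\theta_0)$. Therefore,
\[
\E\norm{Jx}_2^2=\norm x_2^2,\qquad\E\norm{Jy}_2^2=\norm y_2^2,\qquad\E\abs{\ip{Jx}{Jy}}\le\tau\norm x_2\norm y_2,
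\]
and so $\E\dist(Jx,Jy)^2\ge(1-\tau)\dist(x,y)^2$.

For orthogonal $u,v\in\C^k$, the Gaussian variables $\ip u\gamma$ and $\ip v\gamma$ are independent. Hence,
\[
\E\big(\abs{\ip u\gamma}-\abs{\ip v\gamma}\big)^2=\norm u_2^2+\norm v_2^2-\frac\pi2\norm u_2\norm v_2\ge\beta_0^{-2}\dist(u,v)^2.
\]
By lemma \ref{lem:orth}, the resulting lower bound holds for all $u,v\in\C^k$. We apply it to $Jx$ and $Jy$ and use $\E\abs{\ip u{\gamma-c}}^2\le\tau^2\norm u_2^2$ to find that
\begin{align*}
\Big(\E\big(\abs{\ip{Jx}c}-\abs{\ip{Jy}c}\big)^2\Big)^{1/2}
&\ge\beta_0^{-1}\sqrt{1-\tau}\,\dist(x,y)-\tau(\norm x_2+\norm y_2)\\
&\ge(\beta_0^{-1}-2\tau)\dist(x,y).
\end{align*}
Finally, for each $c\in\Gamma^k$ and $m\in\Z_p$, the segment of $\phi$ built from $f_c$ provides $\Lambda-1$ translates of $\phi$ which agree with $(S\Lambda)^{-1/2}f_c(\cdot-m)$ on $\{0,\dots,p-1\}$. Different pairs $(c,m)$ use different translation parameters. Keeping only these translates, we conclude that
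\[
\fro{\abs{\V_\phi[x]}-\abs{\V_\phi[y]}}^2\ge\frac{\Lambda-1}\Lambda\,\E\big(\abs{\ip{Jx}c}-\abs{\ip{Jy}c}\big)^2\ge(1-\tau)(\beta_0^{-1}-2\tau)^2\dist(x,y)^2.
\]
The theorem follows by choosing $\tau$ small in terms of $\varepsilon$.
\end{proof}

\appendix
\section{Proofs of the preliminary lemmas}\label{app}

Both lemmas are known. We include the short arguments to keep the paper self-contained.

\begin{proof}[Proof of lemma \ref{lem:amb}]
The matrices $L^{-1/2}U_\mu$ form an orthonormal basis of $\C^{L\times L}$. This gives the second identity, as well as $G=L^{-1}\sum_\mu\widehat G(\mu)U_\mu$. Consequently,
\[
[G,P](\lambda)=\sum_\mu\widehat G(\mu)\tr(U_\lambda^*U_\mu U_\lambda P)=\sum_\mu\widehat G(\mu)\check P(\mu)\chi_\mu(\lambda).\qedhere
\]
\end{proof}

\begin{proof}[Proof of lemma \ref{lem:orth}]
We may assume that $\ip xy\ge0$ and $x\ne y$. Write $x=u+v$ and $y=u-v$. Then $\ip uv$ is real and $s:=\norm v_2/\norm u_2$ lies in $(0,1]$. The vectors $x':=su+v$ and $y':=su-v$ are orthogonal, and $\dist(x',y')=2\norm v_2=\dist(x,y)$. For complex numbers $\xi,\zeta$ which are not both zero,
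\[
\big\lvert\abs{s\xi+\zeta}-\abs{s\xi-\zeta}\big\rvert=\frac{4\abs{\operatorname{Re}\xi\overline\zeta}}{\abs{\xi+\zeta/s}+\abs{\xi-\zeta/s}}\le\big\lvert\abs{\xi+\zeta}-\abs{\xi-\zeta}\big\rvert,
\]
because $t\mapsto\abs{\xi+t\zeta}+\abs{\xi-t\zeta}$ is even and convex. Thus $\abs{\abs{Ax'}-\abs{Ay'}}\le\abs{\abs{Ax}-\abs{Ay}}$ pointwise, and the claim follows.
\end{proof}

\end{document}
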